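\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\F}{\mathcal{F}}

\title{From Teaching to Certifying Membership with a Single Test Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Goschin proved that, for any concept in any class, the teaching dimension and the size of a shortest certificate of membership add up to at least the size of the instance space. The aim of this note is to derive that theorem, in full generality, by applying the two definitions to a single function. We also show that the worst case and average case versions are tight exactly for subcubes, and we recover the original applications to certificate complexity in a stronger form.
\end{abstract}

\section{Introduction}
Suppose that a teacher knows a Boolean function $f$ on a set $X$ and can reveal some of its values. One listener already knows that $f$ belongs to a class $\F$ and wants to know which member it is. Another only wants to be convinced that $f$ belongs to $\F$. Let $TD_\F(f)$ and $C^1_\F(f)$ be the numbers of values that they need. The main theorem of Goschin \cite[Section 3.1]{gos12} is the trade-off
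\begin{equation}\label{E_Main}
TD_\F(f)+C^1_\F(f)\ge |X|.
\end{equation}

{\bf Motivation.} The proof in \cite{gos12} passes through a third problem, in which the learner is not promised that $f\in\F$. It establishes a lower bound for that problem, designs a two-epoch teaching strategy for it, and compares the two. We would like to read (\ref{E_Main}) directly off the definitions, with no intermediate problem.

{\bf Related Work.} On the learning side, teaching sets go back to Shinohara and Miyano \cite{shi91} and Goldman and Kearns \cite{gol95}. An instance is called essential for $f$ if flipping the value of $f$ there gives another member of $\F$. It is well known that a teaching set contains every essential instance; see Anthony, Brightwell and Shawe-Taylor \cite{ant95}, Doliwa, Fan, Simon and Zilles \cite{dol14}, and the recent account by Anthony \cite{ant26}.

On the computational side, it is equally well known that a certificate contains every sensitive variable and meets every sensitive block \cite{nis91,buh02}. An instance is sensitive for membership in $\F$ exactly when it is not essential, so these two facts also combine to give (\ref{E_Main}). We have not seen that combination in print, and Goschin's is the only earlier proof of (\ref{E_Main}) that we know.

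Our proof borrows from both sources. Using the certificate first and the teaching set second, and concluding that they cover $X$, is Goschin's idea. Flipping values that have not been revealed is the standard device behind the two facts above. The original proof is already elementary, and what we offer is a shorter route through these ideas.

{\bf Contributions.} Section \ref{S_Proof} proves (\ref{E_Main}) in three sentences, without a lemma, a case distinction or a cited result. The rest of the note is not needed for that proof. Section \ref{S_Tight} determines the classes for which the bound is tight, a question that \cite{gos12} does not address. Sections \ref{S_Sparse} and \ref{S_Negative} point out that two textbook observations imply, and improve, the certificate lower bounds of \cite{gos12}.

\section{Setting and Notation}
Let $X$ be an instance space and let $\F\subseteq\{0,1\}^X$ be a non-empty function class. Two functions \emph{agree on} $A\subseteq X$ if they take the same value at every point of $A$. Labels always come from the target function, so we identify a sample with its set of instances. Theorem \ref{T_Main} allows any $X$, with sizes read as cardinals. Everywhere else $X$ is finite and non-empty.

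{\bf Learning with a Teacher.} A teaching set excludes all other members of the class.

\begin{definition}\label{D_Teach}
A set $T\subseteq X$ is a teaching set for $f\in\F$ if every $g\in\F$ that agrees with $f$ on $T$ is equal to $f$. The least size of such a set is $TD_\F(f)$.
\end{definition}

{\bf Computation with Certificates.} We regard $\F$ as a Boolean function whose input is a truth table and whose output says whether that table is in the class. A certificate forces this output.

\begin{definition}\label{D_Cert}
A set $S\subseteq X$ is a $1$-certificate for $f\in\F$ if every $g\in\{0,1\}^X$ that agrees with $f$ on $S$ lies in $\F$. It is a $0$-certificate for $f\notin\F$ if no such $g$ lies in $\F$. The least sizes are $C^1_\F(f)$ and $C^0_\F(f)$, respectively.
\end{definition}

We write $TD(\F)$ and $C^1(\F)$ for the maxima over $f\in\F$, and $aTD(\F)$ and $aC^1(\F)$ for the uniform averages. Likewise, $aC^0(\F)$ is the average of $C^0_\F(f)$ over $f\notin\F$.

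\subsection{Two Examples}\label{S_Examples}
{\bf Subcubes.} A subcube consists of all functions with prescribed values on some set $S\subseteq X$. For each member, $S$ is a $1$-certificate and $X\setminus S$ is a teaching set. The powerset and dictator classes of \cite{gos12} are subcubes with $|S|=0$ and $|S|=1$.

{\bf At most one positive instance.} Let $\F$ consist of the functions that take the value $1$ at most once. If $f\in\F$ and $f(x)=1$, then $\{x\}$ is a teaching set for $f$ and $X\setminus\{x\}$ is a $1$-certificate.

\section{Teaching and Membership Certificates}
In both examples the teaching set and the certificate cover $X$. We will show that this always happens, and then draw some consequences.

\subsection{The Lower Bound}\label{S_Proof}

\begin{theorem}[Goschin \cite{gos12}]\label{T_Main}
Let $X$ be any set, $\F\subseteq\{0,1\}^X$ and $f\in\F$. If $T$ is a teaching set and $S$ is a $1$-certificate for $f$, then $T\cup S=X$. In particular, $TD_\F(f)+C^1_\F(f)\ge|X|$.
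\end{theorem}

\begin{proof}
Let $g$ be $f$ with every value outside $T\cup S$ flipped. Then $g\in\F$ because it agrees with $f$ on $S$, and hence $g=f$ because it agrees with $f$ on $T$. So nothing was flipped, which means that $T\cup S=X$ and $|T|+|S|\ge|X|$. \qed
\end{proof}

Averaging over $f\in\F$, and bounding each average by the corresponding maximum, gives the two versions for classes that are stated in \cite{gos12}.

\begin{corollary}\label{C_Class}
$TD(\F)+C^1(\F)\ \ge\ aTD(\F)+aC^1(\F)\ \ge\ |X|$.
\end{corollary}

\subsection{Only Subcubes Are Tight}\label{S_Tight}
The second example of Section \ref{S_Examples} shows that individual functions can attain equality in a class that is not a subcube. A whole class cannot.

\begin{theorem}\label{T_Tight}
The following are equivalent:
\begin{enumerate}
\item[(a)] $\F$ is a subcube;
\item[(b)] $TD(\F)+C^1(\F)=|X|$;
\item[(c)] $aTD(\F)+aC^1(\F)=|X|$;
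\item[(d)] $TD_\F(f)+C^1_\F(f)=|X|$ for every $f\in\F$.
\end{enumerate}
\end{theorem}

\begin{proof}
A subcube has $TD(\F)+C^1(\F)\le|X|$ by Section \ref{S_Examples}. Corollary \ref{C_Class} therefore gives (a)$\Rightarrow$(b), and it also gives (b)$\Rightarrow$(c). By Theorem \ref{T_Main}, each sum in (d) is at least $|X|$. If their average is $|X|$ they must all equal $|X|$, so (c)$\Rightarrow$(d).

Now assume (d). Choose $f\in\F$ with $C^1_\F(f)$ as small as possible, and let $S$ be a smallest $1$-certificate for $f$. The subcube $Q$ of functions that agree with $f$ on $S$ is contained in $\F$. It remains to show that every $h\in\F$ lies in $Q$.

Let $g$ be the member of $Q$ that agrees with $h$ on $X\setminus S$. The set $S$ is also a $1$-certificate for $g$, so $C^1_\F(g)=|S|$ by the choice of $f$. By (d), $g$ has a teaching set of size $|X|-|S|$. This set contains $X\setminus S$ by Theorem \ref{T_Main}, so it equals $X\setminus S$. Since $h\in\F$ agrees with $g$ there, $h=g\in Q$. \qed
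\end{proof}

\subsection{Small Classes Need Long Certificates}\label{S_Sparse}
In \cite[Sections 3.2 and 3.3]{gos12}, Corollary \ref{C_Class} is combined with upper bounds on $aTD$ to show that membership is hard to certify. For example, a theorem of Kushilevitz, Linial, Rabinovich and Saks \cite{kus96} is used to get $C^1(\F)=\Omega(|X|)$ when $|\F|=o(|X|^2)$. The familiar count of the points in a subcube makes those upper bounds unnecessary.

Recall that $\F$ \emph{shatters} $A\subseteq X$ if every labeling of $A$ extends to a member of $\F$. The largest size of a shattered set is $VC(\F)$.

\begin{proposition}\label{P_Sparse}
Every $f\in\F$ satisfies $C^1_\F(f)\ge|X|-VC(\F)\ge|X|-\log_2|\F|$.
\end{proposition}

\begin{proof}
If $S$ is a $1$-certificate for $f$, then any labeling of $X\setminus S$, extended by the values of $f$ on $S$, lies in $\F$. So $X\setminus S$ is shattered. Shattering $d$ points requires at least $2^d$ functions. \qed
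\end{proof}

Thus $C^1(\F)\ge\varepsilon|X|$ whenever $|\F|\le 2^{(1-\varepsilon)|X|}$. For $X=\{0,1\}^n$, Table \ref{T_Classes} lists the resulting bounds for the classes treated in \cite{gos12}. The first three rows count representations. The last uses the standard fact that halfspaces in $\mathbb{R}^n$ shatter no set of $n+2$ points.

\begin{table}[ht]
\caption{Lower bounds that hold for every $f\in\F$}\label{T_Classes}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Class & Estimate used & $C^1_\F(f)$ is at least\\ \hline
Monomials, monotone or not & $|\F|\le 3^n+1\le4^n$ & $2^n-2n$\\ \hline
$k$-term DNFs, monotone or not & $|\F|\le 4^{kn}$ & $2^n-2kn$\\ \hline
$k$-juntas & $|\F|\le n^k2^{2^k}$ & $2^n-2^k-k\log_2 n$\\ \hline
Linear threshold functions & $VC(\F)\le n+1$ & $2^n-n-1$\\ \hline
\end{tabular}
\end{table}

\section{Non-Membership Certificates}\label{S_Negative}
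A second result of \cite[Section 4.1]{gos12} is that some class has $aC^0(\F)=\Omega(\sqrt{|X|})$. The proof there relies on the average block sensitivity of Rubinstein's function. For this existence statement the textbook example of parity is enough, and it attains the largest possible value.

\begin{proposition}
Let $\F$ consist of the functions on $X$ that take the value $1$ an even number of times. Then $aC^0(\F)=aC^1(\F)=|X|$.
\end{proposition}

\begin{proof}
Flipping any one value of any function changes whether it belongs to $\F$. Hence no certificate can omit a point of $X$. \qed
\end{proof}

\section{Discussion}
The proof of Theorem \ref{T_Main} uses only that the label at each instance can be changed independently of the others. It therefore works for any label set with at least two elements, if ``flipped'' is read as ``replaced by a different label''.

It does matter that a certificate must be sound against all functions. Suppose that the target is promised to be constant and that $\F$ contains only the zero function. Then no example is needed for teaching and one example certifies membership, however large $X$ is. The proof fails because the test function $g$ breaks the promise. A natural next question is which promises leave a weaker form of the trade-off intact.

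\end{document}
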